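# CTL\* and Regular Tree Synthesis via LTL without Extra States

Claude

*Autonomous unpublished manuscript*

**Abstract.** CTL\* synthesis can be reduced to LTL synthesis by adding hidden outputs, but the known reduction may enlarge the smallest system. We show that this can be avoided, and not only for CTL\*. For every regular property of computation trees there is an LTL formula such that a finite Moore system has the property iff its *existing states* can be labelled with hidden outputs so as to satisfy the formula. For CTL\*, the formula has singly exponential length. For an alternating parity tree automaton, it has polynomially many distinct subformulas. We also determine two costs of keeping the states. Some CTL\* specifications, with linearly many inputs, need exponentially many hidden outputs. Universal co-Büchi automata with $N$ states need until-depth $N\pm O(1)$ in the worst case, however many outputs are added.

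## 1 Introduction

Reactive synthesis builds a system from a temporal specification. Most synthesisers accept LTL, which constrains each trace separately and therefore cannot say that some behaviour remains possible. CTL\* can say this. Bloem, Schewe and Khalimov [1] showed how to give a CTL\* specification to an LTL synthesiser: hidden outputs spell out numbered witness paths, and an LTL formula of exponential length checks them.

Their reduction preserves realisability but not the size of systems, because a numbered witness must always leave a system state in the same direction. They give an example in which the smallest system grows from two states to three. The loss can be exponential.

*Example 1.* Let $\varphi$ say that the inputs $r_1,\dots,r_n$ count in binary modulo $2^n$. This takes a formula of length $O(n)$. Every system satisfies $\mathsf E\varphi$, including one with a single state. In a system with $s$ states, a path whose directions depend only on the current state has eventual period at most $s$. So the formula of [1] needs $2^n$ states, for any number of witness identifiers.

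Khalimov [10] attributes the growth to the fact that an LTL formula has no access to the product of the system with an automaton. Bounded synthesis [9, 11] does have this access and adds no states. However, it annotates the product with numbers that grow with the system, and a fixed set of outputs cannot store them.

This paper asks which specifications can be reduced to LTL *without adding a single state* to any finite Moore system. The answers are as follows.

- Every CTL\* formula can. The LTL formula is singly exponential, as in [1] (Theorem 1).
- Among the properties that depend only on the computation tree, exactly the regular ones can (Corollary 1). These include the $\mu$-calculus and $\omega$-regular trace properties outside LTL. The number of distinct subformulas is polynomial in the size of an alternating parity tree automaton (Theorem 3).
- For CTL\* with linearly many inputs, every such reduction needs exponentially many outputs in the worst case (Theorem 4).
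- For universal co-Büchi automata with $N$ states, until-depth $N+2$ suffices and $N-4$ can be necessary (Theorems 2 and 5).

For CTL\*, we let the direction of a witness depend on the subformulas that it still has to satisfy. For general automata, each system state stores only the *order* of the numbers used in bounded synthesis. An automaton may permute its states in ways that LTL cannot follow. Once the states are sorted by these numbers, it is enough to follow monotone maps, which LTL can do.

Hidden outputs are existentially quantified propositions. When they label the computation *tree*, it is classical that they give CTL\* the power of tree automata [6]. Labelling the *states* is the structure semantics of Kupferman [14]. Laroussinie and Markey [15] show that quantified CTL captures monadic second-order logic in that semantics, using quantifier alternation. We use one existential block followed by an LTL formula.

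Several of our tools have precedents. Section 3 uses backward-deterministic automata in the spirit of [3], and replaces untils by weak untils as in [7]. Descending chains in sequences of order constraints appear in [4], and completing a graph along a ranking appears in [17]. Newman and Plummer [16] prove that positional $\omega$-regular properties are LTL-definable without hidden outputs. Lemma 5 is an explicit instance of the Krohn–Rhodes method [12]. The property in Theorem 5 adapts the staircase languages of [8].

Section 2 fixes notation. Sections 3 and 4 give the two reductions, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Definitions

We write $[k]=\{1,\dots,k\}$. Positions in words start at $0$.

### 2.1 Moore Systems

A *system* $M=(I,O,T,t_0,\tau,out)$ has inputs $I$, outputs $O$, a finite state set $T$, an initial state $t_0$, transitions $\tau:T\times2^I\to T$, and a labelling $out:T\to2^O$. A path with $t_{x+1}=\tau(t_x,e_x)$ has the *trace* whose letter at position $x$ is $out(t_x)\cup e_x$. Traces start in the initial state unless we say otherwise. The *computation tree* of $M$ labels each input word with the output of the state that it reaches.

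### 2.2 CTL\* and LTL

We use CTL\* with inputs as in [1], in positive normal form. Inputs are read along paths, as in traces. A system satisfies an LTL formula if all its traces do.

The *length* of a formula is the size of its syntax tree. It can be exponential in the number of distinct subformulas. The *until-depth* is the nesting depth of $\mathsf U$, where $\mathsf F$ and $\mathsf G$ each count as one $\mathsf U$ and $\mathsf X$ is not counted. We write $\alpha\,\mathsf W\,\beta$ for $(\alpha\,\mathsf U\,\beta)\lor\mathsf G\alpha$.

### 2.3 Word and Tree Automata

A *universal co-Büchi word automaton* (UCW) $\mathcal U$ has states $Q$, an initial state $q_0$, a set $\mathit{Rej}\subseteq Q$, and a Boolean guard $\gamma_{qq'}$ for each pair of states. It accepts a word if no run on the word visits $\mathit{Rej}$ infinitely often. It accepts a system if it accepts all its traces.

An *alternating parity tree automaton* $\mathcal A$ has states $Q$, an initial state $q_0$, a priority for each state, and a positive Boolean formula $\delta(q)$ for each state. The atoms of $\delta(q)$ are output literals and *moves* $\langle b\rangle q'$ and $[b]q'$, where $b$ is a Boolean formula over $I$.

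Acceptance of $M$ is a game that starts in $(t_0,q_0)$. In $(t,q)$, the verifier selects moves that, together with $out(t)$, satisfy $\delta(q)$. For each selected $\langle b\rangle q'$ she also selects an input satisfying $b$. The spoiler picks a selected move and, if it is $[b]q'$, an input satisfying $b$. The play continues in $(\tau(t,e),q')$, where $e$ is the input for that move. A player who cannot move loses. The verifier wins an infinite play if the largest priority seen infinitely often is even.

If the verifier wins, she has a positional winning strategy [5]. These automata recognise exactly the *regular* sets of computation trees. The sizes $|\mathcal U|$ and $|\mathcal A|$ are the total lengths of the guards and transition formulas.

### 2.4 State-Preserving Encodings

Let $H$ be a finite set of fresh, *hidden* outputs. For $\lambda:T\to2^H$, let $M^\lambda$ be $M$ with $\lambda(t)$ added to the output of each state $t$.

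An LTL formula $\psi$ over $I\cup O\cup H$ is a *state-preserving encoding* of a property if, for every system $M$,

$$M\text{ has the property}\iff M^\lambda\models\psi\text{ for some }\lambda:T\to2^H .$$

Erasing $H$ from the models of $\psi$ thus gives exactly the systems with the property. In particular, a smallest model of $\psi$ yields a smallest system with the property.

Hidden variables with a finite range are coded in binary, and spare codes stand for one fixed value.

## 3 Converting CTL\* to LTL on the Same States

Fix a CTL\* formula $\Phi$, and let $n=|\Phi|+|I|$. As in [1], each subformula $\mathsf A\varphi$ or $\mathsf E\varphi$ gets a hidden output $p_{\mathsf A\varphi}$ or $p_{\mathsf E\varphi}$. We write $\varphi'$ and $\Phi'$ for the results of replacing the outermost such subformulas by their outputs. These outputs occur only positively.

### LTL Encoding

Only the existential subformulas need a new treatment. Fix $\mathsf E\varphi$, and write $\varphi'$ using $\mathsf{true},\neg,\land,\mathsf X,\mathsf U$.

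**Step A (one recurring event).** A positional strategy cannot pursue several eventualities in turn, so we first merge them. Let $\alpha_i\,\mathsf U\,\beta_i$, for $i\in[m]$, be the until-subformulas of $\varphi'$. Put

$$D_i=\neg\big((\alpha_i\,\mathsf U\,\beta_i)\land\neg\beta_i\big),\qquad B_0=\mathsf{true},\qquad B_i=D_i\land\mathsf X(\neg D_i\,\mathsf U\,B_{i-1}),\qquad B=B_m .$$

Let $C$ consist of the inputs and all subformulas of $\varphi'$ and $B$. Then $|C|=O(n)$. A *type* is a subset of $C$. A pair of types $(q,q')$ is *consistent* if $q$ respects $\mathsf{true},\neg,\land$ and, for formulas in $C$:

- $\mathsf X\alpha\in q$ iff $\alpha\in q'$;
- $\alpha\,\mathsf U\,\beta\in q$ iff $\beta\in q$, or both $\alpha\in q$ and $\alpha\,\mathsf U\,\beta\in q'$.

A *type sequence* over a word $w$ is a sequence $h_0h_1\dots$ in which consecutive types are consistent and each $h_x$ agrees with $w_x$ on the propositions in $C$.

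**Lemma 1.** *On every word, $B$ holds infinitely often. If $B$ occurs infinitely often in a type sequence, then so does every $D_i$.*

*Proof.* Each $D_i$ holds infinitely often on every word. Suppose that $B_{i-1}$ does too. Take $x<y$ with $D_i$ at $x$ and $B_{i-1}$ at $y$. Then $B_i$ holds at the last position in $[x,y)$ where $D_i$ holds. The first claim follows by induction.

If $B_i$ occurs infinitely often in a type sequence, then so does $D_i$. After each occurrence of $B_i$, consistency forces $B_{i-1}$ to occur no later than the next $D_i$. The second claim follows by downward induction. ∎

**Step B (naming the type sequences).** Let $S$ be a set of until-formulas in $C$. Obtain $\alpha^S$ from $\alpha$ by changing $\mathsf U$ to $\mathsf W$ in all subformulas that belong to $S$. For a word $w$, put $h^S_x=\{\alpha\in C\mid w,x\models\alpha^S\}$.

**Lemma 2.** *The type sequences over $w$ are exactly the sequences $h^S$. If $B$ occurs infinitely often in a type sequence $h$ over $w$ and $\varphi'\in h_0$, then $w\models\varphi'$.*

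*Proof.* Each $h^S$ is a type sequence, since $\mathsf U$ and $\mathsf W$ obey the same expansion law.

Conversely, given $h$, let $S$ contain $\alpha\,\mathsf U\,\beta$ iff almost all $h_x$ contain $\alpha\,\mathsf U\,\beta$ but not $\beta$. We show that $\eta\in h_x$ iff $w,x\models\eta^S$, by induction on $\eta$. Only the case $\eta=\alpha\,\mathsf U\,\beta$ needs an argument. If there is a least $y\ge x$ with $\beta\in h_y$ or $\alpha\notin h_y$, then both sides are equivalent to $\beta\in h_y$. Otherwise, membership of $\eta$ is constant from $x$ on, and both sides are equivalent to $\eta\in S$.

If $B$ occurs infinitely often, then by Lemma 1 this $S$ contains no subformula of $\varphi'$. Hence $(\varphi')^S=\varphi'$. ∎

**Step C (the formula).** For each type $q$, add a hidden variable $next_q$ whose value is a type or $\bot$. We use these abbreviations:

- $in_q$ says that the current input is $q\cap I$.
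- $ok_{qq'}$ is false if $(q,q')$ is inconsistent. Otherwise it says that the current letter agrees with $q$ on the propositions in $C$.
- $type^S_q=\bigwedge_{\alpha\in q}\alpha^S\land\bigwedge_{\alpha\in C\setminus q}\neg\alpha^S$.
- $follow_S=\bigvee_{q,q'}\big(type^S_q\land next_q=q'\land\mathsf X\,type^S_{q'}\big)$.

The requirements for $\mathsf E\varphi$ are

$$\mathsf G\Big[p_{\mathsf E\varphi}\to\bigvee_{q\ni\varphi'}next_q\ne\bot\Big],\tag{1}$$

$$\bigwedge_{q,q'}\mathsf G\big[(next_q=q'\land in_q)\to\big(ok_{qq'}\land\mathsf X(next_{q'}\neq\bot)\big)\big],\tag{2}$$

$$\bigwedge_S\mathsf G\big[(\mathsf G\,follow_S)\to\mathsf F\,B^S\big].\tag{3}$$

Let $\psi$ be the conjunction of $\Phi'$, of $\mathsf G[p_{\mathsf A\varphi}\to\varphi']$ for each universal subformula, and of (1)–(3), with separate variables, for each existential subformula.

**Step D (correctness).** Suppose that $M^\lambda\models\psi$, and that $p_{\mathsf E\varphi}$ holds in a reachable state $t$. By (1), some type $h_0\ni\varphi'$ has $next_{h_0}(t)\neq\bot$. Take the input $h_0\cap I$, put $h_1=next_{h_0}(t)$, and repeat.

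By (2), this produces a trace $w$ from $t$ and a type sequence $h$ over $w$. By Lemma 2, $h=h^S$ for some $S$, so $follow_S$ holds throughout $w$. By (3), $B$ occurs infinitely often in $h$, and so $w\models\varphi'$.

Likewise, if $p_{\mathsf A\varphi}$ holds in $t$, then all traces from $t$ satisfy $\varphi'$. Induction on the nesting, using positivity, shows that each output $p$ implies its subformula in all reachable states. Hence $M\models\Phi$.

Conversely, let $M\models\Phi$, and give each $p$ the truth value of its subformula. Call $q$ *real* in $t$ if it is the set of formulas of $C$ that hold on some trace from $t$. Among these traces, choose one on which $B$ holds as early as possible, say at position $dist(t,q)$. It exists by Lemma 1. Let $next_q(t)$ be the set of formulas of $C$ that hold at position $1$ of the chosen trace. If $q$ is not real in $t$, put $next_q(t)=\bot$.

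All conjuncts other than (3) hold by construction. For (3), suppose that $follow_S$ holds forever from some point of a path $t_0t_1\dots$. From that point on, $h^S_x$ is real in $t_x$, and $dist(t_x,h_x^S)$ strictly decreases as long as $B\notin h^S_x$. So $B^S$ eventually holds.

### Complexity

There are $2^{O(n)}$ types and sets $S$. Each $\alpha^S$ has $O(n)$ distinct subformulas and hence length $2^{O(n)}$. So $\psi$ has length $2^{O(n)}$.

By Lemma 2, formula (3) fails iff some suffix has a type sequence that obeys $next$ and avoids $B$. A Büchi automaton with $2^{O(n)}$ states can guess such a sequence. The other conjuncts also have UCWs of that size, and sizes add under conjunction. We have proved the following.

**Theorem 1.** *Every CTL\* formula $\Phi$ has a state-preserving encoding of length $2^{O(n)}$, where $n=|\Phi|+|I|$. The encoding is equivalent to a UCW with $2^{O(n)}$ states.*

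As in [1], determinising this UCW solves the synthesis problem in doubly exponential time.

## 4 Converting Regular Properties to LTL

Section 3 relies on the runs of the automaton being LTL-definable. This fails for arbitrary automata, which can, for example, count modulo two. We treat UCWs first and then tree automata.

### Word Automata

Fix a UCW $\mathcal U$ with $N$ states.

**Step A (keeping the order of the ranks).** For each state $q$, add a hidden variable $pos_q\in\{0,\dots,N\}$, where $0$ stands for "unreachable". Put

$$Loc\;=\;pos_{q_0}\ne0\;\land\;\mathsf G\bigwedge_{q,q'}\big[(pos_q\neq0\land\gamma_{qq'})\to\mathsf X(pos_{q'}\ne0)\big].$$

For $i,j\in[N]$, a word has a *link* $i\to j$ at step $x$ if, for some $q$ and $q'$, the formula $pos_q=i\land\gamma_{qq'}\land\mathsf X(pos_{q'}=j)$ holds at $x$. The link is *rejecting* if $q'$ can be chosen in $\mathit{Rej}$.

A *descent* is a sequence of links $i_x\to j_x$, one at each step $x$ from some $x_0$ on, such that:

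- $i_{x+1}\le j_x$ for all $x\ge x_0$;
- for infinitely many $x$, the link is rejecting or $i_{x+1}<j_x$.

**Lemma 3.** *$\mathcal U$ accepts $M$ iff, for some $\lambda$, every trace of $M^\lambda$ satisfies $Loc$ and has no descent.*

*Proof.* If a trace satisfies $Loc$, then any run on it that visits $\mathit{Rej}$ infinitely often gives a descent.

Conversely, let $\mathcal U$ accept $M$, and consider the reachable part of their product. As in [9], let $\rho(t,q)$ be the largest number of edges entering $\mathit{Rej}$ on a path from $(t,q)$. It is finite, because no reachable cycle meets $\mathit{Rej}$. It never increases along an edge, and it decreases along edges entering $\mathit{Rej}$.

List the distinct values of $\rho(t,\cdot)$ as $v_t(1)<v_t(2)<\cdots$. Put $pos_q(t)=i$ if $\rho(t,q)=v_t(i)$, and $pos_q(t)=0$ if $(t,q)$ is unreachable. Then $Loc$ holds.

On a path $t_0t_1\dots$, a link $i\to j$ at step $x$ implies $v_{t_x}(i)\ge v_{t_{x+1}}(j)$, strictly if the link is rejecting. Along a descent, the natural numbers $v_{t_x}(i_x)$ would never increase and would decrease infinitely often. This is impossible. ∎

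**Step B (from descents to threads).** Fix a word and put $K=N+1$. For $j\in[K]$, let $g_x(j)$ be the least $i$ that has a link $i\to j'$ at step $x$ with $j'\ge j$. If there is none, put $g_x(j)=K$. Each $g_x:[K]\to[K]$ is monotone, and $g_x(K)=K$.

Call $j\in[N]$ *marked* at step $x$ if $g_x(j)=g_x(j+1)$, or if there is a rejecting link $g_x(j)\to j$ at that step.

A *thread* is a sequence $\theta_0\theta_1\dots$ with $\theta_x=g_x(\theta_{x+1})$ for all $x$. It is *bad* if $\theta_{x+1}$ is marked at step $x$ for infinitely many $x$.

**Lemma 4.** *A word has a descent iff it has a bad thread.*

*Proof.* Let $\theta$ be a bad thread. Marked values lie in $[N]$ and $g_x(K)=K$, so $\theta_x\le N$ from some point on. From that point, each step has a link $\theta_x\to j_x$ with $j_x\ge\theta_{x+1}$. When $\theta_{x+1}$ is marked, we can choose this link to be rejecting or to have $j_x>\theta_{x+1}$. These links form a descent.

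Conversely, take a descent. For $y\ge x_0$, define $\theta^y_y=i_y$ and $\theta^y_x=g_x(\theta^y_{x+1})$ for $x<y$. The link at step $y$ gives $g_y(i_{y+1})\le i_y$. By monotonicity, $\theta^{y+1}_x\le\theta^y_x$ for all $x\le y$.

So, for fixed $x$, the values $\theta^y_x$ stabilise at their minimum $\theta_x$. The sequence $\theta$ is a thread, and $\theta_x\le i_x$ for $x\ge x_0$. There are two cases.

*Case 1: $\theta_x=i_x$ for almost all $x$.* Consider a large $x$. If $i_{x+1}<j_x$, then

$$i_x=g_x(i_{x+1})\le g_x(i_{x+1}+1)\le i_x,$$

so $i_{x+1}$ is marked. If $i_{x+1}=j_x$ and the link is rejecting, then $i_{x+1}$ is marked as well. Thus $\theta$ is bad.

*Case 2: $\theta_y<i_y$ for infinitely many $y$.* Given $x$, choose such a $y>x$ so large that $\theta^y_x=\theta_x$. Let $z$ be the last index in $[x,y)$ with $\theta^y_z=\theta_z$. Then $\theta_{z+1}<\theta^y_{z+1}$, and $g_z$ maps both values to $\theta_z$. By monotonicity, $\theta_{z+1}$ is marked at step $z$. Since $x$ was arbitrary, $\theta$ is bad. ∎

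**Step C (finding bad threads in LTL).** Let $a_{ij}$ say that $g_x(j)=i$ at the current position $x$, and let $m_j$ say that $j$ is marked at step $x$. These formulas have until-depth $0$. Together they need $O(N^4+|\mathcal U|)$ distinct subformulas. The next lemma removes the elements of $[K]$ one at a time.

**Lemma 5.** *Suppose that, on every word of a set $W$, formulas $a_{ij}$ and $m_j$ with $i,j\in[k]$ describe monotone maps $g_x:[k]\to[k]$ and marks. Then some formula $Bad_k$ holds on a word of $W$ iff that word has a bad thread. It uses $O(k^3)$ further subformulas and adds at most $k+1$ to the until-depth.*

*Proof.* Put $id=\bigwedge_j a_{jj}$. Suppose first that the word satisfies $\mathsf{FG}\,id$. Then every thread is eventually constant, and every $j$ is the eventual value of a thread. So a bad thread exists iff $\mathsf{GF}\bigvee_j m_j$ holds. This also settles $k=1$.

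Now suppose that the word satisfies $\mathsf{GF}\neg id$. A monotone map on $[k]$ other than the identity is not surjective. Define the *hole* $c_x$ as the least element outside the image of $g_y$, where $y\ge x$ is the first step with $g_y$ not the identity. The condition $c_x=i$ is expressed by

$$hole_i\;=\;id\;\mathsf U\;\Big(\bigwedge_j\neg a_{ij}\;\land\;\bigwedge_{i'<i}\bigvee_j a_{i'j}\Big).$$

If $g_x(j)=c_x$, then $g_x$ is the identity and $j=c_{x+1}$. This has two consequences.

1. No thread meets a hole. Otherwise it would stay on holes, and all later maps would be identities.
2. The map $g_x$ sends $[k]\setminus\{c_{x+1}\}$ into $[k]\setminus\{c_x\}$.

Delete the holes, and renumber the remaining elements in increasing order. This gives monotone maps on $[k-1]$ with the same threads and marks, up to renumbering. The new element $i$ is the old element $i+1$ if $c_x\le i$, and the old element $i$ otherwise.

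Put $u_i^1=\bigvee_{i'\le i}hole_{i'}$ and $u_i^0=\neg u_i^1$. The new maps and marks are described by

$$a'_{ij}=\bigvee_{s,s'\in\{0,1\}}\big(u_i^s\land\mathsf Xu_j^{s'}\land a_{i+s,\,j+s'}\big),\qquad m'_j=\bigvee_{s\in\{0,1\}}\big(\mathsf Xu_j^{s}\land m_{j+s}\big).$$

Apply induction to $a'$ and $m'$ on the words of $W$ that satisfy $\mathsf{GF}\neg id$, and put

$$Bad_k=\Big(\mathsf{FG}\,id\land\mathsf{GF}\bigvee_j m_j\Big)\lor\big(\mathsf{GF}\neg id\land Bad_{k-1}\big).$$

Each of the $k-1$ deletions adds $O(k^2)$ subformulas and one level of $\mathsf U$. The operators $\mathsf{FG}$ and $\mathsf{GF}$ add two more levels. ∎

By Lemmas 3–5, the formula $\psi=Loc\land\neg Bad_K$ is a state-preserving encoding of $\mathcal U$.

Its negation has a small Büchi automaton, which guesses a violation of $Loc$ or a descent. To follow a descent, it stores the target $q'$ of the last transition of $\mathcal U$. It continues with a transition from any $q$ such that $0<pos_q\le pos_{q'}$. One more bit records whether $pos_q<pos_{q'}$ or $q'\in\mathit{Rej}$. This gives the following.

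**Theorem 2.** *Every UCW $\mathcal U$ with $N$ states has a state-preserving encoding with $N\lceil\log_2(N+1)\rceil$ hidden outputs, $O(N^4+|\mathcal U|)$ distinct subformulas, and until-depth at most $N+2$. The encoding is equivalent to a UCW with $O(N)$ states.*

### Tree Automata

**Step D (storing the verifier's strategy).** This step is standard [9]. Let $\mathcal A$ be an alternating parity tree automaton. For each occurrence $\mu$ of a move, add a hidden bit $z_\mu$. If $\mu=\langle b\rangle q'$, also add a hidden input value $d_\mu$. Let $sel_\mu$ be $z_\mu$ for a box move, and $z_\mu\land b(d_\mu)$ for a diamond move.

Build a universal parity word automaton on the states of $\mathcal A$. For each move $\mu$ in $\delta(q)$ with target $q'$, it goes from $q$ to $q'$ when $sel_\mu$ holds and the input satisfies $b$ (for a box) or equals $d_\mu$ (for a diamond). It goes from $q$ to a sink of odd priority when $\delta(q)$ is false with each $\mu$ replaced by $sel_\mu$.

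A labelling of $T$ by these outputs describes a positional strategy. The word automaton accepts the labelled system iff that strategy wins. So $\mathcal A$ accepts $M$ iff the word automaton accepts some labelling of $M$.

To obtain a UCW, add for each odd priority $c$ a copy of the states of priority at most $c$. In this copy, the states of priority $c$ are rejecting. Every transition of the original automaton may also enter the copies. The result has $O(|Q|^2)$ states, and we apply Theorem 2 to it.

**Theorem 3.** *Every alternating parity tree automaton $\mathcal A$ with states $Q$ has a state-preserving encoding whose numbers of hidden outputs and distinct subformulas are polynomial in $|\mathcal A|+|I|$. The encoding is equivalent to a UCW with $O(|Q|^2)$ states.*

**Corollary 1.** *Let $P$ be a property of finite systems that depends only on the computation tree. Then $P$ has a state-preserving encoding iff it agrees, on finite systems, with a regular set of trees.*

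*Proof.* One direction is Theorem 3. For the other, let $\psi$ encode $P$. The set $R$ of trees that can be extended by $H$-labels to satisfy $\psi$ is regular. It contains the tree of every system in $P$.

Suppose that the tree of $M$ is in $R$. Its extensions that satisfy $\psi$ form a nonempty regular set. By Rabin's basis theorem [18], this set contains the tree of a finite system. Erasing $H$ from that system gives a system in $P$ with the same tree as $M$. So $M$ is in $P$. ∎

## 5 The Cost of Keeping the States

### Number of Hidden Outputs

Let the inputs be $r_1,\dots,r_n$, and let the outputs be $start$, $write$, $dead$ and $o_1,\dots,o_n$. Consider the following formula of length $O(n)$:

$$\Phi_n=\mathsf{AG}\Big(start\to\mathsf{EG}\Big[\neg dead\land\Big(write\to\bigwedge_i(o_i\leftrightarrow\mathsf{XX}\,r_i)\Big)\Big]\Big).$$

A witness must repeat each written value as its input two steps later, and it must avoid $dead$.

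**Theorem 4.** *Every state-preserving encoding of $\Phi_n$ has at least $2^n/6$ hidden outputs.*

*Proof.* Let $V=\{0,1\}^n$ and $N=2^n$. For each table $f:[N]\times V\times V\to\{0,1\}$, we build a system $M_f$. All these systems have the same states and outputs. Outputs not mentioned below are false.

- There are a *good* sink and a *dead* sink. The latter outputs $dead$.
- For $\ell\in[N]$ and $v\in V$, there is a state $c(\ell,v)$. On an input with first bit $b$, it moves to $w(\ell,v,b)$.
- The state $w(\ell,v,b)$ outputs $write$ and the value $v$. On input $a$, it moves to $c(\ell+1,a)$ if $f(\ell,v,a)=b$, and to the dead sink otherwise. Here $c(N+1,a)$ means the good sink.
- For $v,a\in V$, there is a start state that outputs $start$, $write$ and the value $a$. It moves to $c(1,v)$ on every input.
- The initial state reaches all start states through $N$ intermediate states.

There are $4N^2+N+3\le6N^2$ states.

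Suppose that a witness is in $c(\ell,v)$ and the last written value is $a$. It must choose $b=f(\ell,v,a)$ and then read $a$. It arrives in $c(\ell+1,a)$ with last written value $v$. Hence $M_f\models\Phi_n$. Moreover, for every triple $(\ell,v,a)$, some start state forces its witness into $c(\ell,v)$ with last written value $a$.

Let $\psi$ be an encoding with $h<N/6$ hidden outputs. There are $2^{N^3}$ tables and at most $2^{6N^2h}<2^{N^3}$ labellings. So there are tables $f\ne f'$ and a single $\lambda$ such that both $M_f^\lambda$ and $M_{f'}^\lambda$ satisfy $\psi$. Choose $(\ell,v,a)$ with $\ell$ minimal such that $b=f(\ell,v,a)$ differs from $f'(\ell,v,a)$.

Take the disjoint union of the two labelled systems, with the initial state of $M_f^\lambda$. Redirect its transitions from $c(\ell,v)$ to $w(\ell,v,b)$ so that they enter the copy of $w(\ell,v,b)$ in $M_{f'}^\lambda$.

A trace that uses no redirected transition is a trace of $M_f^\lambda$. Any other trace is a trace of $M_{f'}^\lambda$, because the tables agree below layer $\ell$. So the new system satisfies $\psi$.

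However, the witness that is forced into $c(\ell,v)$ with last written value $a$ now reaches a dead sink after either choice. So the new system violates $\Phi_n$, a contradiction. ∎

The proof uses only that $\psi$ is a property of traces. The bound therefore holds for every linear-time target language.

### Until-Depth

Let $I=\{r\}$ and $O=\{a,b\}$. The trace property $L_k$ says: if $b$ holds infinitely often, then infinitely many gaps between consecutive $b$-positions contain at least $k$ positions with $a$.

This property is LTL-definable. It also has a UCW with $k+2$ states: a waiting state, a rejecting state entered on $b$, and the counter values $0,\dots,k-1$.

We use two known facts about an LTL formula $\psi$ of until-depth $d$.

- **Büchi's congruence [2].** There is an equivalence $\approx$ of finite index on nonempty finite words with the following property. Replacing any set of disjoint factors of an infinite word by $\approx$-equivalent words preserves the truth value of $\psi$.
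- **Stuttering (a special case of [13]).** Let $u$ be longer than the nesting depth of $\mathsf X$ in $\psi$. Replacing any set of disjoint occurrences of $u^{d+2}$ by $u^{d+3}$ preserves the truth value of $\psi$.

In both facts, the set may be infinite.

**Theorem 5.** *For $k\ge3$, every state-preserving encoding of "all traces satisfy $L_k$" has until-depth at least $k-2$, whatever its number of hidden outputs.*

*Proof.* Suppose that $\psi$ is an encoding of until-depth $d\le k-3$. By Ramsey's theorem, choose $R$ so that every colouring of the $(k+1)$-subsets of $[R]$ by $\approx$-classes has a homogeneous set of size $2k$.

*The system.* Call the $k$-subsets of $[R]$ *hubs*. An *$a$-step* from a hub $s$ removes $\min s$ and adds an element larger than $\max s$. A *$b$-step* leads from $s$ to any hub $s'$ with $\max s'<\min s$.

Make each hub the root of a complete binary tree of depth $\ell$, in which $r$ selects the child. Choose $\ell$ larger than the $\mathsf X$-depth of $\psi$, and large enough to give each outgoing step its own leaf. That leaf outputs $a$ or $b$, according to the step, and moves to the target hub on both inputs. Unused leaves lead to a sink. One more binary tree connects the initial state to all hubs. All other outputs are false. Call this system $M$.

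Suppose that a $b$-step from $s$ to $s'$ is followed by fewer than $k$ $a$-steps, ending in $s''$. Then $s''$ still contains $\max s'$, so $\min s''<\min s$. The minimum cannot decrease forever, so all traces of $M$ satisfy $L_k$. Hence $M^\lambda\models\psi$ for some $\lambda$.

*A homogeneous cycle.* Each step spells a word of length $\ell+1$ in $M^\lambda$, from its hub to its leaf, where we take $r$ to be false at the leaf. The $a$-steps correspond to the $(k+1)$-subsets of $[R]$. Colour each subset by the $\approx$-class of its word, and take a homogeneous set $z_1<\dots<z_{2k}$.

The hubs $s_i=\{z_{i+1},\dots,z_{i+k}\}$, for $0\le i\le k$, are joined by $a$-steps with words $u_1\approx\dots\approx u_k$. A $b$-step with some word $v$ leads from $s_k$ back to $s_0$. Let $w$ be the word of a path from the initial state to $s_0$.

*Shortening the cycle.* Add to $M^\lambda$ a fresh state for each position of the word $w\,u_1\cdots u_{k-1}\,v$. Each fresh state has the visible and hidden outputs of the state that it copies. On the input shown at its position, it moves to the next fresh state, and the end of $v$ returns to the start of $u_1$. On the other input, it moves into $M^\lambda$ just as its original does. Make the first fresh state initial.

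Every trace of the new system arises from a trace of $M^\lambda$ by replacing some disjoint occurrences of $u_1\cdots u_k$ with $u_1\cdots u_{k-1}$. Up to $\approx$, this replaces $u_1^k$ with $u_1^{k-1}$. Since $k-1\ge d+2$, the two facts show that the new system satisfies $\psi$.

But its trace $w(u_1\cdots u_{k-1}v)^\omega$ violates $L_k$, a contradiction. ∎

With $N=k+2$, the worst-case until-depth for UCWs with $N$ states therefore lies between $N-4$ and $N+2$.

## 6 Conclusion

Reducing synthesis to LTL does not require larger systems. Hidden outputs on the existing states suffice for every regular property of computation trees, so an LTL synthesiser that returns smallest systems does the same for all these specifications. For CTL\*, the exponential number of outputs is unavoidable. Hidden outputs on the states take LTL to full regular expressiveness, yet they do not collapse its until hierarchy.

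We have not implemented the reductions, and two questions remain. Theorem 3 counts distinct subformulas, and we do not know whether polynomial length is possible. Theorem 4 uses $n$ inputs, and we have not proved such a bound for a fixed number of inputs.
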